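# Selection of local minima by a stochastic approximation method with gradient filtering and on-line stepsize rules

Claude

*Autonomous unpublished manuscript*

Syski's stochastic approximation method is studied without the condition that ties its regularization parameter to the nonconvexity of the objective. The objective is assumed to be $C^4$, with finitely many stationary points in the working set, each a strict saddle or a minimum of finite order. The noise has full support and all exponential moments. The filter gain is not damped, and the filter is reset only at restarts. For every regularization parameter and every stepsize damping coefficient $0<\delta\le 1/2$, the iterates converge with probability 1. The probability of each local minimum is determined up to factors independent of $\delta$. Its order is governed by the Hessians and the noise covariances at the minima, and not by their depths. For $\delta=0$ a necessary and sufficient condition for convergence is obtained, and a strict global minimum may have probability zero. With its sign reversed and without regularization, the rule selects the flattest minima, in a noise-weighted sense, as $\delta\to0$.

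## 1. Introduction

We consider the problem

$$\text{minimize } F(x) \text{ over } x\in R^n, \tag{1}$$

where $F$ is smooth and nonconvex. The only information available at a point $x^k$ is a stochastic gradient $\xi^k=\nabla F(x^k)+r^k$, whose noise $r^k$ has mean zero and covariance $\Sigma(x^k)$.

Syski [16] proposed to move along filtered stochastic gradients with stepsizes given, apart from safeguards, by

$$\tau_{k+1}=\tau_k\exp\big(-\alpha\langle\xi^k,h^k\rangle-\alpha\lambda|h^k|^2-\delta\tau_k\big),\qquad h^k=x^k-x^{k-1}. \tag{2}$$

He proved, also for nonsmooth $F$, that all accumulation points are stationary if $\alpha,\delta>0$ and

$$F(x)-\nu|x|^2\ \text{ is convex for some }\nu\text{ with }\lambda+\nu>0. \tag{3}$$

Condition (3) requires a lower bound on the curvature of $F$. The successful experiment in [16] violates it, since it uses $\lambda=0$ for Rosenbrock's function. That experiment also takes $\delta=10^{-10}$. We therefore ask: if (3) is dropped and $\delta$ is small, does the method still converge, and which minimum does it find?

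To a local minimizer $z$ we assign an exponent and a weight,

$$\mu(z)=\frac{\operatorname{tr}[(\nabla^2F(z)+2\lambda I)\Sigma(z)]}{\alpha\operatorname{tr}[\Sigma(z)^2]},\qquad w_\delta(z)=\Big(\int_\delta^1u^{\mu(z)-1}du\Big)^{-1}. \tag{4}$$

Section 2 describes the version of the method that we study, and our assumptions: a $C^4$ objective, finitely many strict saddles and minima of finite order, and light-tailed noise of full support. Under these we prove, for all $\lambda$, all $\alpha\ne0$ and $0<\delta\le1/2$, that the iterates converge and

$$P(x^k\to z)\asymp \frac{w_\delta(z)}{\sum_{z'}w_\delta(z')}\qquad\text{uniformly in }\delta .$$

The same holds for $\delta=0$ if some exponent is positive. If $\delta=0$ and none is, the iterates are dense in the interior of the working set. For $\alpha>0$, condition (3) makes every exponent positive and all the weights comparable. The selection is therefore invisible in the range covered by [16].

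Stepsize control by products of successive gradients goes back to Kesten [7]; see also [5]. Exponential rules were analysed in [11], [13], [14]. Related rules are used in machine learning under the names of meta-gradient and hypergradient descent [2], [15]. The recent stochastic guarantees in [18] concern convex objectives, with large batches or variance reduction. A tendency of a different adaptive rule to settle in regions of high curvature was observed experimentally in [4].

Other selection mechanisms are known. With the usual prescribed vanishing stepsizes, every attainable attractor has positive probability [3]. With a small constant stepsize, the long-run distribution is governed by a large deviation energy [1]. A preference for flat minima has been derived from linear stability at a fixed stepsize [17], and from slow motion along a manifold of minima [10]. In our setting the minima are isolated, the stepsizes vanish, and the stepsize rule itself makes the selection. We know of no earlier result identifying the minima that such a rule selects.

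Section 3 contains the estimates for stepsizes, and Section 4 proves convergence. Section 5 determines the probabilities of the limits. Section 6 treats the reversed rule and two examples.

We write $H=\nabla^2F$ and $u_+=\max\{u,0\}$. The relation $A\asymp B$ means $cB\le A\le CB$ with positive constants $c,C$. "With probability 1" is abbreviated to w.p.1.

## 2. The algorithm and assumptions

Fix a compact set $X$, positive numbers $\bar\tau,\bar\gamma,\eta,t$, and parameters

$$\alpha\neq0,\qquad\beta\ge0,\qquad\lambda\in R^1,\qquad0\le\delta\le1/2 .$$

The method starts from $x^0\in X$, $0<\tau_0\le\bar\tau$, $0\le\gamma_0\le\bar\gamma$ and $d^0=h^0=l^0=0$. Here $d^k$ is the filtered gradient, $h^k$ is the last step, and $l^k$ is the step before it. After $\xi^k$ is observed, the stepsize and the filter gain are updated:

$$\tau_{k+1}=\min\{\bar\tau,\ \tau_k\exp\min(\eta,\,-\alpha\langle\xi^k+\lambda h^k,h^k\rangle-\delta\tau_k)\}, \tag{5}$$

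$$\gamma_{k+1}=\min\{\bar\gamma,\ \gamma_k\exp(-\beta\langle\xi^k+\lambda h^k,l^k\rangle)\}. \tag{6}$$

If $x^k\in X$, then

$$\begin{aligned}
d^{k+1}&=(\xi^k+\gamma_{k+1}d^k)/(1+\gamma_{k+1}),& l^{k+1}&=h^k,\\
h^{k+1}&=-\min\{\tau_{k+1}(1+\gamma_{k+1}),\,t/|d^{k+1}|\}\,d^{k+1},\quad& x^{k+1}&=x^k+h^{k+1}.
\end{aligned} \tag{7}$$

If $x^k\notin X$, the method restarts with $x^{k+1}=x^0$ and $d^{k+1}=h^{k+1}=l^{k+1}=0$.

REMARK 1. Up to a shift of indices, this is the method of [16] with the admissible choices $J_k=1$, $I_k=N_k$ and with two simplifications. The damping $\varkappa$ of the filter gain is zero, and the reset threshold $\bar\xi$ is infinite. Their values in the experiment of [16] are $10^{-10}$ and $10^{10}$, and neither matters if $\gamma_0=0$. We also allow $\alpha<0$, $\beta=0$ and $\delta=0$.

Let $P_k$ and $E_k$ denote conditional probability and expectation given $\xi^0,\dots,\xi^{k-1}$. We assume the following throughout, with data that do not depend on $\delta$.

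(A1) $F\in C^4(R^n)$, $\ \inf_{x\notin X}F(x)>F(x^0)$, and $t>\operatorname{diam}X$.

(A2) The set $X^*=\{x\in X:\nabla F(x)=0\}$ is finite and lies in the interior of $X$. Each $z\in X^*$ is either a *saddle*, meaning that $H(z)$ has a negative eigenvalue, or a local minimizer near which $|\nabla F(x)|\ge c|x-z|^m$ for some $c>0$, $m\ge1$.

(A3) $E_kr^k=0$ and $E_kr^k(r^k)^T=\Sigma(x^k)$, where $\Sigma$ is locally Lipschitz and positive definite. For every $s>0$, $E_k\exp(s|r^k|)$ is bounded by a constant depending only on $s$.

(A4) There is a measure $\pi$, positive on all nonempty open subsets of $R^n$, such that $P_k(r^k\in\cdot)\ge\pi$ for all $k$.

Let $M$ be the set of local minimizers in $X^*$. It is nonempty by (A1). We define $\mu(x)$ by (4) for every $x$, and put $\bar w_\delta=\sum_{z\in M}w_\delta(z)$. Then $w_0(z)=\mu(z)_+$, and for $\delta>0$

$$w_\delta(z)\asymp\begin{cases}1,&\mu(z)>0,\\ 1/\ln(1/\delta),&\mu(z)=0,\\ \delta^{|\mu(z)|},&\mu(z)<0.\end{cases} \tag{8}$$

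REMARK 2. Assumption (A2) holds for Morse functions with no stationary point on the boundary of $X$. Gaussian noise with covariance $\Sigma(x^k)$ as above satisfies (A3) and (A4).

Once (3) is dropped, some nondegeneracy of the noise is needed. Take $F(x)=x^2/2$, no noise, $\gamma_0=0$, $\alpha,\delta>0$ and $\lambda<-1/2$, with $X$ and $\bar\tau$ large. The recursion then has the cycle $x=\pm b$, $h=\pm2b$, $\tau=2$, where $b^2=-\delta/(\alpha(1+2\lambda))$.

REMARK 3. The following heuristic explains (4) and is not used in the proofs. Near $z$, for $\gamma_0=\delta=0$, the increments of $\ln\tau_k$ have average mean $-\frac12\alpha\tau_k^2\operatorname{tr}[(H+2\lambda I)\Sigma]$ and variance $\alpha^2\tau_k^2\operatorname{tr}\Sigma^2$. Thus $1/\tau_k$ resembles a Bessel process of dimension $2+\mu(z)$. The weight $w_\delta(z)$ is the order of the probability that the stepsize falls to the level $\delta$, where damping takes over, before it becomes large again.

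## 3. Properties of stepsizes

Put $Q_0=1+\max_M|\mu|$, so that $w_\delta(z)\ge\delta^{Q_0}$, and fix any $Q\ge Q_0$. We use a small level $\varepsilon<\min\{\tau_0,1/2\}$. Each assertion below holds for all $\varepsilon$ under a threshold independent of $\delta$. Constants, including those in $O(\cdot)$ and $\asymp$, are independent of $k$ and $\delta$. In the lemmas they are also independent of $\varepsilon$, unless they carry it as a subscript. Assertions about an index $k$ apply equally at stopping times.

When discussing one iteration we omit $k$, mark the next value by a prime, and write

$$\Delta Z=Z'-Z,\qquad g=\nabla F(x),\qquad a=(1+\gamma)\tau,\qquad\rho=\frac{\gamma}{1+\gamma},\qquad\bar\rho=\frac{\bar\gamma}{1+\bar\gamma}.$$

All iterates lie within distance $t$ of $X$, and $|h|,|l|\le t$. Since $t>\operatorname{diam}X$,

$$|h|\le a|d|,\qquad\text{and}\qquad h=-ad\quad\text{if }x\in X. \tag{9}$$

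LEMMA 1. *There is $A_0\ge1$ such that $Y=(1+|l|)/\tau+A_0|d|$ satisfies*

$$(E_kY'^Q)^{1/Q}\le Y-|d|-|l|/\tau+C. \tag{10}$$

*Moreover, $\tau/\tau'\le Ce^{C|r|}$, $\ Y'\le Ce^{C|r|}Y$, and $\sum_k\tau_k=\infty$ w.p.1.*

Proof: By (5), $\tau/\tau'\le\exp(C(1+|r|)|h|+\tau)$. From $e^u\le1+ue^u$, (9) and (7) we get

$$\frac1{\tau'}\le\frac1\tau+C(1+|d|)e^{C|r|},\qquad\frac{|l'|}{\tau'}\le C|d|e^{C|r|},\qquad|d'|\le|\xi|+\bar\rho|d|.$$

Since $Y\ge1/\bar\tau$, the pathwise bounds follow. By Minkowski's inequality, the left side of (10) is at most $1/\tau+(C_1+A_0\bar\rho)|d|+C_1(1+A_0)$, with $C_1$ independent of $A_0$. Choose $A_0$ so that $C_1+A_0\bar\rho\le A_0-1$.

By (10), $E\tau_k^{-1}\le C(k+1)$. Fatou's lemma gives $\liminf_j j^{-2}\sum_{k=j}^{2j-1}\tau_k^{-1}<\infty$ w.p.1. By the Cauchy–Schwarz inequality, the sums $\sum_{k=j}^{2j-1}\tau_k$ do not tend to zero. ■

Call an index *large* if $\tau>\varepsilon$. Call it *calm* if

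$$x\in X,\qquad\tau\le\varepsilon,\qquad|d|\le\tau^{-1/12},\qquad|l|\le\tau^{7/8}.$$

If $x^k\notin X$, then $k+1$ is calm or large.

LEMMA 2. *The first index $T\ge k$ that is calm or large is finite w.p.1, and $E_kY_T^Q\le CY_k^Q$.*

Proof: Let $T_1\ge k$ be the first index that is calm, is large, or has $x\notin X$. Before $T_1$ we have $|d|+|l|/\tau\ge\varepsilon^{-1/12}$, so the right side of (10) is at most $Y-1$. Hence $T_1<\infty$ and $E_kY_{T_1}^Q\le Y_k^Q$. Since $T\in\{T_1,T_1+1\}$, Lemma 1 completes the proof. ■

At a calm index define

$$G_k=\{|r^k|\le\tau_k^{-1/24}\},\qquad \mathcal DZ=E_k[\Delta Z\,1_{G_k}].$$

By (A3), restriction to $G_k$ changes the moments of $r$ of orders 0, 1 and 2 by $O(\tau^j)$ for every $j$. We have $h=O(\tau^{11/12})$, and on $G_k$ the exponents in (5) and (6) are $O(\tau^{5/6})$. Thus on $G_k$ the bounds $\bar\tau,\eta,t$ are inactive, and

$$\Delta\ln\tau=O(\tau^{5/6}),\qquad\Delta\gamma=O(\tau^{5/6}),\qquad h'=-\tau'(\xi+\gamma'd)=\rho h-\tau\xi+O(\tau^{7/4}). \tag{11}$$

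The shifted point $y=x+\gamma h$, familiar from the heavy ball method [6], therefore satisfies

$$\Delta y=-a\xi+O(\tau^{7/4}). \tag{12}$$

On $G_k$ we also have $|d'|\le C\tau^{-1/24}+\bar\rho\tau^{-1/12}\le\tau'^{-1/12}$ and $|l'|\le\tau'^{7/8}$. Hence $Y'\asymp1/\tau'$, and the next index is calm unless it is large or $x'\notin X$.

Our test functions are built from

$$p=\tau\exp(\alpha F(x-h))\asymp\tau,$$

which is a power of the auxiliary sequence of [16]. We use powers and logarithms of $p$, as in Lamperti's criteria [9], and correct them by the perturbed test function method [8]. For real $q$ put

$$\omega=\frac1{1-\rho^2},\qquad B_q=\tfrac12\big[q\alpha^2\Sigma(x)-\alpha(H(x)+2\lambda I)\big],$$

$$U_q=\frac{p^q-1}{q}+\omega p^q\langle h,B_qh\rangle,\qquad W_q=1+qU_q.$$

For $q=0$ the fraction means $\ln p$. At a calm index, and at its successor on $G_k$, we have $W_q=p^q(1+O(\tau^{11/6}))$. All size estimates for test functions refer to such indices. Finally, put

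$$b_q=\tfrac12\omega\alpha^2\operatorname{tr}[\Sigma(x)^2]\,(q-\mu(x))\tau^2-\delta\tau,\qquad\Theta=\tau|g|^2+\tau^2,\qquad\mathcal R=\tau^{1/4}(\Theta+\delta\tau).$$

LEMMA 3. *Let $\psi\in C^3(R^n)$ satisfy $|\nabla\psi|\le C|\nabla F|$ on $X$. At calm indices*

$$\mathcal DU_q=p^q[b_q+O(\mathcal R)], \tag{13}$$

$$\mathcal D[W_q\psi(y)]=p^q\big[q\psi b_q-a\langle\nabla\psi,g\rangle+\tfrac12a^2\operatorname{tr}(\Sigma\nabla^2\psi)+O(\mathcal R)\big], \tag{14}$$

*where the functions on the right are evaluated at $x$.*

Proof: We work on $G_k$. Note that $\tau^{5/2}$, $\delta\tau^2$ and $\tau^{7/4}|g|$ are $O(\mathcal R)$. Since $x'-h'=x$, Taylor's formula and (5) give

$$\Delta\ln p=-\alpha\langle r,h\rangle-\tfrac\alpha2\langle h,(H+2\lambda I)h\rangle-\delta\tau+O(|h|^3)=O(\tau^{5/6}).$$

Only the first term depends on $r$. Expanding the exponential to second order, we obtain

$$\mathcal D\,\frac{p^q-1}{q}=p^q\big[\langle h,B_qh\rangle-\delta\tau+O(\tau^{5/2}+\delta\tau^2)\big].$$

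The matrix $\omega p^qB_q$ changes by $O(p^q\tau^{5/6})$ in one step. Thus (11) gives

$$\mathcal D[\omega p^q\langle h,B_qh\rangle]=\omega p^q\big[(\rho^2-1)\langle h,B_qh\rangle+\tau^2\operatorname{tr}(B_q\Sigma)+O(\tau^{7/4}|g|+\tau^{5/2})\big].$$

In the sum the terms with $h$ cancel, and $\omega\tau^2\operatorname{tr}(B_q\Sigma)-\delta\tau=b_q$. This proves (13).

By (12), the relation $y-x=O(\tau^{11/12})$ and the bound on $\nabla\psi$,

$$\mathcal D\psi(y)=-a\langle\nabla\psi,g\rangle+\tfrac12a^2\operatorname{tr}(\Sigma\nabla^2\psi)+O(\tau^{7/4}|g|+\tau^{5/2}).$$

Also $\Delta\psi(y)=O(\tau^{11/12}|g|+\tau^{11/6})$ and $\Delta W_q=O(p^q\tau^{5/6})$, so their product is $O(p^q\mathcal R)$. The product rule for increments yields (14). ■

The *phase* starting at a calm index $k$ ends at the first $\zeta>k$ such that $\zeta$ is not calm or $G_{\zeta-1}$ fails. If $G_{\zeta-1}$ fails, we say that the phase *breaks*. An unbroken phase is infinite, or ends at a large index, or ends outside $X$.

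For $k\le i\le\zeta$ put $\hat Z_i=Z_i$, except that $\hat Z_\zeta=Z_{\zeta-1}$ at a break. Then

$$\hat Z_{\min(i,\zeta)}-\sum_{k\le j<\min(i,\zeta)}\mathcal DZ_j$$

is a martingale under $P_k$. All martingale arguments within a phase refer to this stopped process.

LEMMA 4. *There is a constant $J$ such that for every calm $k$*

$$E_k\sum_{k\le i<\zeta}\tau_i^J\le C\varepsilon,\qquad E_k\big[Y_\zeta^Q+\hat\tau_\zeta^{-Q};\ \text{break}\big]\le C\varepsilon. \tag{15}$$

*In particular, $\tau_i\to0$ w.p.1 on an infinite phase.*

Proof: Let $A_1=1+\max_X|F|$ and $\psi_\pm=A_1\pm F$. By (14) there are $c_0\le1$ and $C_0\ge2$, independent of $q$, such that for each sufficiently large $q$ and small $\varepsilon$ (depending on $q$)

$$\mathcal D[W_q\psi_-(y)]\ge p^{q+1}(c_0q^2p-C_0q\delta),\qquad\mathcal D[W_1\psi_+(y)]\le p^2(C_0p-c_0\delta). \tag{16}$$

Put $K_0=2C_0/c_0$, $\theta=\delta/K_0$ and $Z=W_q\psi_-(y)-\theta^{q-1}W_1\psi_+(y)$. Then

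$$\mathcal DZ\ge p^{q+1}(c_0q^2p-C_0K_0q\theta)+C_0\theta^{q-1}p^2(2\theta-p).$$

For $p\ge\theta/2$ this is at least $p^{q+2}(c_0q^2-2C_0K_0q-C_0)$. For $p<\theta/2$ it is at least $C_0p^2\theta^q(1-K_0q2^{1-q})$. Fix $q$ so large that $\mathcal DZ\ge p^{q+2}$ in both cases. Since $|\hat Z|\le C\varepsilon$, the first inequality follows with $J=q+2$.

By Lemma 1 and (A3), $E_i[Y_{i+1}^Q+\tau_i^{-Q};G_i^c]\le C\tau_i^J$ at each calm $i$. Summation gives the second inequality. ■

The next lemma shows that climbing is unlikely, even when paths with small stepsizes are given a large weight.

LEMMA 5. *Let $\psi\in C^2(R^n)$ satisfy $\langle\nabla\psi,\nabla F\rangle>0$ on $X\setminus X^*$. Let $c_1<c_2$ with $[c_1,c_2]\cap\psi(X^*)=\emptyset$, and put $u=(\psi(y)-(c_1+c_2)/2)_+$. There is $j$ such that, for $q\in\{0,Q\}$,*

$$\mathcal D(p^{-q}u^j)\le C\tau^J\quad\text{at calm indices with }\psi(x)<c_2. \tag{17}$$

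*If $k$ is calm, $\psi(x^k)\le c_1$, and $T$ is the first $i\in[k,\zeta]$ with $\psi(\hat x^i)\ge c_2$, then*

$$E_k[\tau_T^{-Q};\ T<\infty]\le C\varepsilon. \tag{18}$$

Proof: Put $Z=p^{-q}u^j$. On $G_k$ we have $\Delta\psi(y)=O(\tau^{11/12})$. If $u<\tau^{1/2}$, then $Z'\le C\tau^{j/2-q}$, which suffices when $j\ge2(J+Q)$.

If $u\ge\tau^{1/2}$, then $\psi(x)\in[c_1,c_2]$. By compactness and (12), $\mathcal D\psi(y)\le-c\tau$. Furthermore,

$$Z'/Z=1-q\Delta\ln p+j\Delta\psi(y)/u+O(\tau^{5/3}+\tau^{11/6}u^{-2}).$$

Since $\mathcal D\ln p=O(\tau)$ and $u$ is bounded,

$$\mathcal DZ/Z\le(\tau/u)\big(CQ-cj+O(\tau^{1/3})\big),$$

where $c$ and $C$ do not depend on $j$. This is negative for large $j$ and small $\varepsilon$, proving (17). Finally, $Z_k=0$ and $Z_T\ge c\tau_T^{-Q}$, so (18) follows from (17) and (15). ■

We now fix the barriers to which (18) will be applied with $\psi=F$.

Around the points $z\in M$ choose disjoint closed balls $B(z)\subset\operatorname{int}X$ on which the inequality in (A2) holds and $z$ is the unique minimizer. Choose $v>0$ so that $F>F(z)+3v$ on $\partial B(z)$ and $(F(z),F(z)+3v]$ misses $F(X^*)$. Put

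$$O_i(z)=\{x\in B(z):F(x)<F(z)+iv\},\qquad i=1,2,3.$$

Also choose $F(x^0)\le c_1<c_2\le\inf_{x\notin X}F(x)$ with $[c_1,c_2]$ missing $F(X^*)$, and put $X_0=\{F<c_2\}\subset X$.

An *escape* is the first exit, without a break, from $O_{i+1}(z)$ in a phase started in $O_i(z)$, or from $X_0$ in a phase started at $x^0$. Such a phase has steps of length $O(\varepsilon^{11/12})$, so it can escape only by reaching the corresponding level of $F$. Hence (18) holds for every escape time. In particular, breaks and escapes have probability at most $C\varepsilon$.

## 4. Convergence

Let $N$ be the number of large indices. Since $\varepsilon<\tau_0$, we have $N\ge1$.

LEMMA 6. *On $\{N<\infty\}$, w.p.1, $\tau_k\to0$ and $x^k$ converges to a point of $X^*$.*

Proof: Let $\mathcal B_i$ be the event that some phase is infinite or some index $\ge i$ is large. From any $k\ge i$ the method reaches a calm or large index, by Lemma 2. If the ensuing phase ends outside $X$, the next index is either large or calm with $x=x^0$. A phase from $x^0$ can end outside $X$ only after a break or an escape. Hence $P_k(\mathcal B_i)\ge1-C\varepsilon\ge1/2$ for all $k\ge i$. Lévy's zero–one law gives $P(\mathcal B_i)=1$.

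Thus on $\{N<\infty\}$ some phase is infinite, and $\tau_k\to0$. A tail of that phase is an infinite phase for any smaller value of $\varepsilon$. We may therefore decrease $\varepsilon$ separately in each of the countably many arguments below.

Let $\psi$ be $F$ or $F+s|\nabla F|^2$, with $s>0$ so small that $\langle\nabla\psi,g\rangle\ge|g|^2/2$ on $X$. Take rational $c_1<c_2$ as in Lemma 5, and put $Z=\min\{u,(c_2-c_1)/4\}^j$. If $u<(c_2-c_1)/4$, then (17) gives $\mathcal DZ\le C\tau^J$. Otherwise $\mathcal DZ\le0$. By (15), $Z$ converges on an infinite phase, so $\psi(x^k)$ crosses $[c_1,c_2]$ only finitely often. Since $\psi(X^*)$ is finite, $\psi(x^k)$ converges. Comparing the two choices of $\psi$, we see that $|\nabla F(x^k)|$ converges.

As long as $|g|\ge1/i$, we have $\mathcal DF(y)\le-\tau/(2i^2)$ for small $\varepsilon$. Since $F(y)$ is bounded, a positive limit of $|\nabla F(x^k)|$ would imply $\sum\tau_k<\infty$, contrary to Lemma 1. All accumulation points thus lie in the finite set $X^*$. The steps tend to zero, so there is only one. ■

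We next construct the local test functions that produce the weights (4).

LEMMA 7. *Let $z\in M$, $\mu=\mu(z)$ and $S(\tau)=\int_\tau^1u^{\mu-1}du$. The following hold at calm indices with $x\in B(z)$.*

*(a) If $\mu>0$, there is a function $Z\asymp\tau^{\mu/2}$ with $\mathcal DZ\le0$.*

*(b) If $\mu\le0$, there are functions $Z^\pm$ and a constant $K\ge1$ such that $\mathcal DZ^+\le0\le\mathcal DZ^-$. Moreover, $Z^-\asymp S(\tau)$, and $Z^+\asymp S(\tau)$ whenever $\tau\ge K\delta/2$.*

Proof: Choose $0<s\le1/(8m)$ with $s\ne-\mu$. In $B(z)$ we have

$$\tau^2|x-z|\le C\tau^{2s}\Theta.$$

For $|g|\le\tau^{1/4}$ this follows from (A2). Otherwise it follows from $\tau^2\le\tau^{3/2}|g|^2$. Hence the Lipschitz functions of $x$ that multiply $\tau^2$ in (13) and (14) may be evaluated at $z$, at a cost of $O(\tau^{2s}\Theta)$. In particular,

$$\mathcal DU_\mu=p^\mu\big[-\delta\tau+O(\tau^{2s}(\Theta+\delta\tau))\big]. \tag{19}$$

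For $q\notin\{0,\mu\}$ put $V_q=W_q(L_q-F(y))$, where the constant $L_q$ has the sign of $q(q-\mu)$. If $|L_q|$ is large, the bracket in (14) is at least

$$\Theta-q(L_q-F)\delta\tau-C\tau^{2s}(\Theta+\delta\tau).$$

For $q<\mu$ the coefficient $-q(L_q-F)$ is positive and bounded away from zero. Therefore

$$\mathcal DV_q\ge p^q(\Theta/2-C\delta\tau),\qquad\text{and}\qquad\mathcal DV_q\ge p^q\Theta/2\ \text{ if }q<\mu. \tag{20}$$

For (a) take $Z=-V_{\mu/2}$. For (b) take

$$Z^-=-U_\mu+V_{\mu+s},\qquad Z^+=-U_\mu-V_{\mu+s}-K_1\delta V_{\mu-1}.$$

By (19) and (20), $\mathcal DZ^-\ge0$ and $\mathcal DZ^+\le(2-cK_1)\delta\tau p^\mu$. The latter is nonpositive for large $K_1$.

For small $\tau$ we have $S(\tau)\ge c\tau^\mu$ and $-U_\mu=S(p)+O(\tau^{\mu+11/6})\asymp S(\tau)$. Also $V_{\mu+s}=O(\tau^sS(\tau))$ and $\delta V_{\mu-1}=O(S(\tau)\delta/\tau)$. The size estimates follow when $K$ is large. ■

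For $z\in X^*$ define

$$\mathcal A_k(z)=\{\text{no index }i\ge k\text{ is large, and }x^i\to z\},\qquad f_k(z)=P_k(\mathcal A_k(z)).$$

These events increase with $k$.

LEMMA 8. *Let $z\in M$. There is $\varepsilon_1\in(0,\varepsilon]$, depending on $\varepsilon$ but not on $\delta$, such that $f_k(z)\ge c_\varepsilon w_\delta(z)$ at calm indices with $x^k\in O_1(z)$ and $\tau_k\le\varepsilon_1$.*

Proof: Let $\mu(z)>0$. By Lemma 7(a) and the maximal inequality, the probability of reaching a large index before a break or an escape is at most $C(\varepsilon_1/\varepsilon)^{\mu(z)/2}$. For small $\varepsilon_1$, with probability at least $1/2$ the phase is infinite and stays in $O_2(z)$. Lemma 6 then gives $f_k\ge1/2$, which suffices by (8).

Let $\mu(z)\le0$. We may assume $\delta>0$, since $w_0(z)=0$. By (16), the function $W_1\psi_+(y)\asymp\tau$ has nonpositive drift while $\tau\le\varepsilon_2=\min\{\varepsilon,c\delta\}$. Put $\delta_1=c'\varepsilon_2$ with a small constant $c'$. The preceding argument, now with escape from $O_3(z)$, gives

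$$f_i\ge1/2\quad\text{at calm indices with }x^i\in O_2(z),\ \tau_i\le\delta_1. \tag{21}$$

Note that $\delta_1\ge c_\varepsilon\delta$.

It remains to treat $\tau_k>\delta_1$. Stop at the first index $T$ at which the phase ends, escapes from $O_2(z)$, or has $\tau\le\delta_1$. By Lemma 4, $T<\infty$. Let $P^*$ be the conditional probability that $T<\zeta$ and (21) applies at $T$.

Up to $T$, the process $Z^-$ is a bounded submartingale. Since $S(\tau)\le\tau^{-Q}$, breaks and escapes contribute at most $C\varepsilon$ to $E_k\hat Z_T^-$, by (15) and (18). Therefore

$$cS(\varepsilon_1)\le Z_k^-\le CS(\delta_1/2)P^*+CS(\varepsilon)+C\varepsilon.$$

As $S(0)=\infty$, we can choose $\varepsilon_1$ so that $cS(\varepsilon_1)\ge CS(\varepsilon)+C\varepsilon+1$. Then $P^*\ge c_\varepsilon/S(\delta)=c_\varepsilon w_\delta(z)$, and $f_k\ge P^*/2$. ■

Assumption (A4) enters only through the following lemma.

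LEMMA 9. *Let $O\subset X$ be open and nonempty, and let $0<\varepsilon_1\le\varepsilon$. At a large index $k$, consider the conditional probability that one of $k+4$, $k+5$ is calm with $x\in O$ and $\tau\le\varepsilon_1$. It has a positive lower bound independent of $k$ and $\delta$.*

Proof: By (A4) and compactness, $\xi$ falls into any ball of fixed radius, with centre in a fixed bounded set, with conditional probability bounded away from zero. It thus suffices to prescribe at most five bounded values of $\xi$ with a uniform tolerance.

If $x^k\in X$, then $|d|\le t/\varepsilon$ by (9). Choose a unit vector $e$ with $\alpha\langle e,h\rangle\le0$, and let $|\xi-Re|<1$. Then $\tau'\ge c\varepsilon$ for every $R>0$. For large $R$ the step has length $t$, so it leaves $X$. From a point outside $X$, any $\xi$ with $|\xi|<1$ gives a restart with $\tau'\ge c\tau$. After one or two steps we have $x=x^0$, $d=h=l=0$ and $\tau\ge c\varepsilon$.

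Fix $b\neq0$ with $x^0+b\in O$, and prescribe successively

$$\xi=-b\,e^{\delta\tau}/\tau,\qquad\xi=R\alpha b,\qquad\xi=0.$$

The first value produces the step $b$. The second makes $\tau=O(e^{-cR})$, $|d|=O(R)$ and $|h|=O(R\tau)$. The third preserves these bounds and gives $|l|=O(R\tau)$. For large $R$, all three points lie in $O$ and the required inequalities hold strictly.

Near the prescribed values, the states depend continuously on the three observations and on the initial $(\tau,\gamma,\delta)$. The latter range over a compact set, so a uniform tolerance exists. ■

THEOREM 1. *Assume* (A1)–(A4). *Let $0<\delta\le1/2$, or let $\delta=0$ and $\mu(z)>0$ for some $z\in M$. Then w.p.1 $\tau_k\to0$ and $x^k$ converges to a point of $X^*$.*

Proof: By Lemmas 8 and 9, $P_k(\mathcal A_{k+5}(z))\ge c_\varepsilon w_\delta(z)$ at every large $k$. A path belongs to at most five of the events $\{k\text{ is large}\}\cap\mathcal A_{k+5}(z)$. Summing over $k$ gives

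$$c_\varepsilon w_\delta(z)\,EN\le5P(x^k\to z),\qquad z\in M. \tag{22}$$

The hypothesis means that $\bar w_\delta>0$. Hence $EN\le C_\varepsilon/\bar w_\delta<\infty$, and Lemma 6 applies. ■

## 5. Asymptotic properties of the limit

For the converse of (22), we must show that the method cannot acquire a very small stepsize elsewhere and carry it to $z$. Lemma 5 handles the other minima. The next lemma handles the saddles and the rest of $X$. Put $O_1=\bigcup_{z\in M}O_1(z)$.

LEMMA 10. *There is a function $Z\asymp\tau^{-Q}$ such that $\mathcal DZ\le0$ at calm indices with $x\notin O_1$ and $\tau\ge\delta$.*

Proof: For $\tau\ge\delta$ we have $-Qb_{-Q}\le C_2\tau^2$ and $\mathcal R\le2\tau^{1/4}\Theta$. For each saddle $z$ choose a unit vector $e_z$ with $H(z)e_z=-\nu_ze_z$, $\nu_z>0$. Put

$$\psi=A_1+F-L\sum_{z\in X^*\setminus M}\chi_z\,\phi(\langle e_z,\nabla F\rangle),\qquad\phi(u)=\frac{\kappa^2u^2}{\kappa^2+u^2},$$

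where $\chi_z$ is smooth, $0\le\chi_z\le1$, and $\chi_z=1$ near $z$. At a saddle,

$$\tfrac12\operatorname{tr}(\Sigma\nabla^2\psi)=\tfrac12\operatorname{tr}(\Sigma H)-L\nu_z^2\langle e_z,\Sigma e_z\rangle.$$

First choose $L>0$ so that this is at most $-2A_1C_2-2$ at every saddle. Next choose disjoint supports for the $\chi_z$ in $X$, containing no other stationary point, on which $|H(x)e_z+\nu_ze_z|\le1/(8L)$.

We have $u\phi'(u)\ge0$ and $|\phi'(u)|\le2|u|$. With $u=\langle e_z,g\rangle$ it follows that

$$L\chi_z\phi'(u)\langle H(x)e_z,g\rangle\le|g|^2/4.$$

On the support of $\nabla\chi_z$, the norm $|g|$ is bounded away from zero, while $0\le\phi\le\kappa^2$. For small $\kappa$ we therefore have, on $X$,

$$\langle\nabla\psi,g\rangle\ge|g|^2/2,\qquad|\nabla\psi|\le C|g|,\qquad1/2\le\psi\le2A_1.$$

Take $Z=W_{-Q}\psi(y)$. In a fixed neighbourhood of the saddles, the bracket in (14) is at most $-\Theta/2+O(\tau^{1/4}\Theta)$. On the rest of $X\setminus O_1$ we have $|g|\ge c$, and the bracket is at most $-c\tau+O(\tau^{5/4})$. Both bounds are negative for small $\varepsilon$. ■

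LEMMA 11. *Let $z\in X^*$. Put $w=w_\delta(z)$ if $z\in M$, and $w=\delta^Q$ if $z$ is a saddle. Then $f_k(z)\le CwY_k^Q$ for all $k$.*

Proof: In both cases $w\ge\delta^Q$. Let $\Lambda\le1$ be the least number such that $f_k\le\Lambda\tau_k^{-Q}$ w.p.1 at all calm indices. For any stopping time $T\ge k$,

$$f_k\le P_k(\mathcal A_k,\ T=\infty)+E_k[f_T;\ T<\infty]. \tag{23}$$

Since $f$ vanishes at large indices, Lemma 2 gives $f_k\le C\Lambda Y_k^Q$ at every index. It therefore suffices to prove $\Lambda\le Cw$. By (15) and (18), breaks and escapes contribute at most $C\Lambda\varepsilon$ to (23). We shall show that at calm indices

$$f_k\le Cw\tau_k^{-Q}+C\Lambda\varepsilon. \tag{24}$$

*Step 1: $x^k\in O_1(z')$ for some $z'\in M$.* If $z'\ne z$, stop when the phase ends or escapes from $O_2(z')$. If neither happens, $\mathcal A_k$ does not occur. Hence $f_k\le C\Lambda\varepsilon$.

Let $z'=z$. If $\mu(z)>0$ or $\tau_k\le K\delta$, then $w\tau_k^{-Q}\ge c$ and (24) is trivial. Otherwise stop also when $\tau\le K\delta$. Up to this time, $Z^+$ of Lemma 7 is a nonnegative supermartingale. The stopping time is finite w.p.1, because otherwise $\tau_i\to0$, which forces $\delta=0$ and $Z_i^+\to\infty$. For $\delta>0$, the probability of stopping at $\tau\le K\delta$ without a break is at most

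$$CS(\tau_k)/S(K\delta)\le Cw\tau_k^{-Q}.$$

Here we used $S(K\delta)\asymp S(\delta)$, valid since $K\delta<1/2$. For $\delta=0$ that probability is zero. Thus (23) gives (24).

*Step 2: an arbitrary calm index.* Let $T$ be the first index at which the phase ends, $x\in O_1$, or $\tau\le\delta$. By Lemmas 10 and 4, $T<\infty$ and

$$E_k\hat\tau_T^{-Q}\le C\tau_k^{-Q}. \tag{25}$$

If $\tau_T\le\delta$, then $f_T\le1\le w\tau_T^{-Q}$. If $T$ is calm with $x^T\in O_1$, Step 1 applies. Hence

$$f_k\le Cw\tau_k^{-Q}+C\Lambda\varepsilon+E_k[f_T;\ x^T\notin X,\text{ no break}]. \tag{26}$$

If $x^k=x^0$, repeat this argument, stopping also at an escape from $X_0$. The last term is then absorbed in $C\Lambda\varepsilon$. Thus (24) holds at calm indices with $x^k=x^0$.

In the general case, if $x^T\notin X$, then $T+1$ is either large or calm with $x=x^0$. Lemma 1 now gives

$$f_T\le E_Tf_{T+1}\le Cw\tau_T^{-Q}+C\Lambda\varepsilon.$$

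Together with (25) and (26), this proves (24).

Since $\tau_k^{-Q}\ge1$ at calm indices, (24) implies $\Lambda\le Cw+C\varepsilon\Lambda$. The constant $C$ does not depend on $\varepsilon$, so $\Lambda\le2Cw$ for small $\varepsilon$. ■

We can now state the main result.

THEOREM 2. *Assume* (A1)–(A4). *There is a constant $C$ such that, for every $\delta\in[0,1/2]$ with $\bar w_\delta>0$ and every $z\in M$,*

$$\frac1C\,\frac{w_\delta(z)}{\bar w_\delta}\le P(x^k\to z)\le C\,\frac{w_\delta(z)}{\bar w_\delta}. \tag{27}$$

*For the same $\delta$, the probability of convergence to a saddle is at most $C_j\delta^j$ for every $j>0$, with $C_j$ independent of $\delta$.*

Proof: Let $k$ be large. If $x^k\in X$, then $Y_k\le C_\varepsilon$ by (9). If $x^k\notin X$, then $Y_{k+1}=1/\tau_{k+1}$. In both cases Lemma 1 gives $E_kY_{k+1}^Q\le C_\varepsilon$. With $w$ as in Lemma 11, we obtain

$$P_k(\mathcal A_{k+1}(z))\le C_\varepsilon w\qquad\text{at large indices}. \tag{28}$$

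By the proof of Theorem 1, $N<\infty$ w.p.1. Decomposing according to the last large index gives

$$P(x^k\to z)\le C_\varepsilon w\,EN,\qquad z\in X^*. \tag{29}$$

Sum over $X^*$, and use Theorem 1 and $\delta^Q\le\bar w_\delta$. This gives $1\le C_\varepsilon\bar w_\delta EN$. Together with (22), it shows that $EN\asymp1/\bar w_\delta$ for fixed $\varepsilon$. Now (22) and (29) yield (27).

For a saddle, (29) gives the bound $C\delta^Q/\bar w_\delta\le C\delta^{Q-Q_0}$. Since $Q>Q_0$ may be chosen freely, the last assertion follows. ■

The remaining case shows that the hypothesis of Theorem 1 is necessary.

THEOREM 3. *Assume* (A1)–(A4) *and let $\delta=0$.*

*(a) If $\mu(z)>0$ for some $z\in M$, then w.p.1 the iterates converge to a local minimizer with $\mu>0$. Every such minimizer has positive probability.*

*(b) If $\mu\le0$ on $M$, then w.p.1 $\limsup\tau_k>0$ and every interior point of $X$ is an accumulation point of $\{x^k\}$.*

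Proof: Part (a) follows from Theorems 1 and 2, since $w_0=\mu_+$.

Inequality (28) was derived without the hypothesis $\bar w_\delta>0$. In case (b) it holds with $w=0$ for all $z\in X^*$. By Lemma 6, $N=\infty$ w.p.1. Fix an index $i$ and a nonempty open set $O\subset X$. By Lemma 9, the conditional probability of visiting $O$ after time $i$ is bounded away from zero at infinitely many indices. By Lévy's zero–one law, such a visit occurs w.p.1. It remains to let $i$ vary and $O$ run through a countable base. ■

## 6. A modification of the method

When no exponent is positive, weak damping turns the method into a search for the largest exponent.

COROLLARY 1. *Assume* (A1)–(A4) *and $\mu^*=\max_M\mu\le0$. As $\delta\downarrow0$, the probability that the iterates converge to a local minimizer with $\mu(z)=\mu^*$ tends to 1.*

Proof: If $\mu(z)<\mu^*$, then (8) gives $w_\delta(z)/\bar w_\delta\le C\delta^{\mu^*-\mu(z)}\ln(1/\delta)$. Apply Theorems 1 and 2. ■

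The hypothesis $\mu^*\le0$ can be ensured without any knowledge of the curvature of $F$. Take $\lambda=0$ and reverse the sign of the rule, so that $\alpha<0$. Then $\mu\le0$ on $M$, and the method selects the local minimizers with the least value of

$$\operatorname{tr}[H(z)\Sigma(z)]\big/\operatorname{tr}[\Sigma(z)^2].$$

For constant isotropic noise, these are the minimizers with the least trace of the Hessian. The method uses one stochastic gradient per iteration, and no function values or second derivatives. In the opposite direction, if $\alpha>0$, $\Sigma$ is constant and $\lambda$ is sufficiently negative, it selects the minimizers with the greatest $\operatorname{tr}[H(z)\Sigma]$.

EXAMPLE 1 (a rejected global minimum). Let

$$F(x)=\tfrac16x^6-\tfrac75x^5+3x^4,\qquad F'(x)=x^3(x-3)(x-4).$$

Take $X=[-1,5]$, $t>6$, $x^0=0$, $\lambda=0$ and independent standard Gaussian noise. The starting point is the unique global minimizer, and $\mu(0)=0$. The other local minimizer has $F(4)=256/15$ and $\mu(4)=64/\alpha$. For any admissible $\tau_0$, Theorems 1–3 give the following.

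| | $\delta=0$ | $0<\delta\le1/2$ |
|---|---|---|
| $\alpha>0$ | $x^k\to4$ w.p.1 | $P(x^k\to0)\asymp1/\ln(1/\delta)$ |
| $\alpha<0$ | $\{x^k\}$ is dense in $X$ w.p.1 | $P(x^k\to4)\asymp\delta^{-64/\alpha}\ln(1/\delta)$ |

EXAMPLE 2 (Rosenbrock's function). Let $F(x)=100(x_1^2-x_2)^2+(x_1-1)^2$, with standard Gaussian noise, $\lambda=0$ and $\alpha>0$. The Hessian at the starting point $(-1,2)$ used in [16] is indefinite, so (3) fails. The only stationary point is $(1,1)$. It is nondegenerate, and $\mu(1,1)=501/\alpha>0$. Hence, for $X$ and $t$ as in (A1), method (5)–(7) converges to $(1,1)$ w.p.1 for every $\delta\in[0,1/2]$. This statement concerns constant $\alpha$ and $\beta$; the computations in [16] also varied these parameters.

## 7. Conclusions

Under (A1)–(A4), the method converges without condition (3) whenever $0<\delta\le1/2$. The parameters $\alpha$, $\lambda$ and $\delta$ then decide which minimum is found, through the weights (4). Without damping, the possible limits are exactly the local minimizers with positive exponent.

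The constants in (27) depend on the problem and on the other parameters, and they may be very large. The results describe the eventual limit and give no bound on the number of iterations. For $\delta>0$ we have shown that saddles have probability smaller than every power of $\delta$, but not probability zero, as is known for prescribed stepsizes [12]. Nonsmooth objectives and continua of minima are not covered.
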